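# Diminishing Noise Gives Private Linear Convergence Down to a Floor: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Diminishing Noise Maintains Differential Privacy and Enhances Convergence* [DN] asserts that there are stepsizes for which a noisy version of `EF21` is differentially private and satisfies a geometric error bound. We give a short, self-contained proof with an explicit constant stepsize and a noise schedule fixed in advance. One telescoping sum controls both the error and the privacy loss. The resulting convergence is linear down to an error of order $1/n$, where $n$ is the number of nodes, and this order is optimal for the algorithm. In particular, the further claim in [DN] of convergence to the exact solution is false.

## 1 Introduction

Suppose that $n$ nodes, each holding private data, cooperate through a server to solve

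$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\}.$$

In the method `DPd-EF21` of [DN], each node sends a compressed correction to its gradient estimate, masked by Gaussian noise. The corrections shrink as the iterates settle, so later rounds should need less noise.

The difficulty is a circular dependence. The required noise depends on the size of the corrections, which depends on convergence, which depends on the noise. We remove the circularity by fixing all variances first. On a single event, defined by the noise alone, convergence is a deterministic calculation. That calculation also bounds the movement of the iterates, which is all the privacy argument needs.

## 2 Related Work and Contribution

**Differential Privacy**

Geometrically decaying noise in distributed optimization goes back at least to Huang et al. (2015). Nozari et al. (2015) and Ding et al. (2021) proved obstructions to combining privacy with exact convergence. Xie et al. (2023a,b) combined decaying noise with compression and obtained linear convergence to a neighborhood of the solution, for decentralized algorithms.

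Our privacy argument uses three known ideas:

- The sensitivity of a gradient difference is controlled by the step length (Murata & Suzuki, 2023).
- The privacy loss can be bounded through its exponential moments (Abadi et al., 2016; Bun & Steinke, 2016), even when the cost of each round is random (Rogers et al., 2016; Whitehouse et al., 2022).
- An unlikely failure of a sensitivity bound can be charged to $\delta$ (see, e.g., Avdiukhin et al., 2024).

Our lower bounds are standard two-point arguments; compare Duchi et al. (2013).

**Compression**

The Lyapunov function and the compression recursion come from `EF21` (Richtárik et al., 2021). Keeping the step length in the descent inequality follows that work and Li et al. (2021). We prove the versions we need.

**Our Contribution**

1. **A short proof of Theorem 1 of [DN].** The only earlier argument we know for this theorem is the one in [DN]. It uses an induction over rounds for all datasets at once, varying stepsizes, per-round privacy budgets and tail bounds, and three lemmas on concentrated privacy. Ours needs none of these. Its only probabilistic tools are Gaussian integrals and the inequalities of Markov and Doob.

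2. **Removal of two errors.** Lemma 10 of [DN] gives the noise in the server's estimate the variance of the current round, although the server accumulates the noise of all rounds. Appendix C of [DN] substitutes for the reciprocal budget $1/\rho_k$ without inverting the factor $\varepsilon^2/(4Z\log(1/\delta))$. Our proof uses neither step.

3. **The limits of the theorem.** The theorem asserts that suitable stepsizes *exist* for a given horizon, and we prove this in full. We do not prove the exact convergence claimed in Corollary 1 of [DN]; we refute it.

## 3 Preliminaries and Definitions

**Notation.** Norms are Euclidean and $f_*=\inf f$. We fix $\varepsilon>0$, $\delta,p\in(0,1)$, a starting point $x^0$, and a family of datasets $D=(D_1,\dots,D_n)$. The function $f_i$ depends only on $D_i$. Two datasets are *adjacent* if they differ at one node, which includes the case of one changed record. Definitions 1 and 2 are assumed throughout the family, with common constants.

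**Definition 1** (Smoothness). *Each $\nabla f_i$ is $L_i$-Lipschitz, and $L^2=\frac1n\sum_iL_i^2>0$.*

In particular, $\nabla f$ is $L$-Lipschitz.

**Definition 2** (PL condition). *For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.*

**Definition 3** ($(\varepsilon,\delta)$-DP). *A random output $Y$ is $(\varepsilon,\delta)$-DP if $\mathbb P_D(Y\in\mathcal S)\le e^\varepsilon\,\mathbb P_{D'}(Y\in\mathcal S)+\delta$ for all adjacent $D,D'$ and all measurable $\mathcal S$.*

**Definition 4** (Biased Compressor). *A compressor with parameter $\alpha\in(0,1]$ is a measurable map $\mathcal C$ with $\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.*

In particular, $\|\mathcal C(x)\|\le2\|x\|$. Finally, put

$$F=\sup_D\,(f(x^0)-f_*),\qquad G_i=\sup_D\|\nabla f_i(x^0)\|,\qquad G^2=\frac1n\sum_iG_i^2 .$$

We take these to be finite. This says exactly that the maximum $\overline V^0$ of [DN], evaluated at its zero initialization, is finite.

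## 4 Main Part

### 4.1 Noise after Compression

Let the $Z_i^t\sim\mathcal N(0,I_d)$ be independent.

---

**Algorithm 1** `DPd-EF21` [DN]

Start from $x^0$ and $g_i^{-1}=g^{-1}=0$. For $t=0,\dots,T$:

1. Node $i$ computes $r_i^t=\nabla f_i(x^t)-g_i^{t-1}$ and sets $g_i^t=g_i^{t-1}+\mathcal C(r_i^t)$.
2. Node $i$ sends $y_i^t=\mathcal C(r_i^t)+\sigma_{i,t}Z_i^t$.
3. The server sets $g^t=g^{t-1}+\frac1n\sum_iy_i^t$ and broadcasts $x^{t+1}=x^t-\gamma_tg^t$.

---

Privacy of Algorithm 1 means privacy of the entire transcript $(y_i^t)_{i,t}$, which determines all iterates. Define

$$e_i^t=\nabla f_i(x^t)-g_i^t,\qquad S^t=\frac1n\sum_i\|e_i^t\|^2,\qquad V^t=f(x^t)-f_*+\frac{2\gamma_t}{\alpha}S^t,$$

where $g_i^{T+1}$ is given by line 1 and is not transmitted. Let $\overline V^0=\sup_DV^0$.

In [DN], the symbol $g_i^0$ denotes both the zero initial state and the state after the first update. Using the zero state can only increase $\overline V^0$, so Theorem 1 below covers both readings.

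**Theorem 1** ([DN], Theorem 1). *Let $\alpha<1$, $c_{up}=\frac{4-\alpha}{4-2\alpha}$ and*

$$\gamma_{EF}=\min\left\{\frac{1}{2L\Big(1+\sqrt{\frac{2c_{up}}{8-2\alpha-4c_{up}\alpha}\big(2+\frac4\alpha\big)}\Big)},\ \frac{\alpha}{2\mu}\right\}.$$

*Let $C_1,C_2,C_3$ be any positive constants and let $T+1\ge3C_1C_2/n$. There are variances and positive stepsizes, independent of the actual dataset, with*

$$\frac{C_1C_2(1+L\gamma_k+C_3\gamma_k^2)}{n(1-\frac{\gamma_k\mu}{2})(T+1)\exp\big(\frac{(k+1)\gamma_k\mu}{4}\big)}\le1,\qquad\gamma_k\le\gamma_{EF},\qquad\gamma_{k-1}\le\gamma_k\le c_{up}\gamma_{k-1},\tag{1}$$

*such that Algorithm 1 is $(\varepsilon,\delta)$-DP and, on every dataset, with probability at least $1-p$,*

$$V^{T+1}\le2\prod_{k=0}^T\Big(1-\frac{\gamma_k\mu}{4}\Big)\,\overline V^0 .\tag{2}$$

The condition $\alpha<1$ is implicit in [DN], because the denominator $8-2\alpha-4c_{up}\alpha=4(4-\alpha)(1-\alpha)/(2-\alpha)$ vanishes at $\alpha=1$.

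We derive Theorem 1 from an explicit statement, which also allows $\alpha=1$. For $B>0$, put

$$K=\frac{128(\varepsilon+2\log(2/\delta))}{\varepsilon^2},\qquad m=d+\log\frac2{p\delta},\qquad A(B)=\frac{96Km}{\alpha^2}\Big(\frac{G^2}{\mu B}+\frac{32L^2}{\mu^2}\Big).$$

**Theorem 2.** *Take a constant stepsize $0<\gamma\le\min\{\frac\alpha{4L},\frac\alpha{2\mu}\}$ and a positive $B\ge\overline V^0$. Set $\beta=1-\frac{\gamma\mu}4$, $\theta=1-\frac\alpha4$ and*

$$\sigma_{i,t}^2=K\Big(\frac{G_i^2}{\alpha}\,\theta^t+\frac{32\gamma BL_i^2}{\alpha^2}\,\beta^t\Big).\tag{3}$$

*Suppose that*

$$\beta^{-(T+1)}\le1+n/A(B).\tag{4}$$

*Then Algorithm 1 is $(\varepsilon,\delta)$-DP and, on every dataset, with probability at least $1-p$,*

$$\frac{V^{T+1}}{\beta^{T+1}}+\frac1{8\gamma}\sum_{t=0}^T\frac{\|x^{t+1}-x^t\|^2}{\beta^{t+1}}\le2B.\tag{5}$$

The first term of (5) gives convergence, and the second gives privacy. When $F>0$, the stepsize we use for Theorem 1 is

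$$\gamma=\min\Big\{\bar\gamma,\ \frac4\mu\Big(1-\big(1+n/A(F)\big)^{-1/(T+1)}\Big)\Big\},\qquad\bar\gamma=\min\Big\{\gamma_{EF},\frac\alpha{4L},C_3^{-1/2}\Big\}.\tag{6}$$

Substituting it into (2) gives the following.

**Corollary 1.** *If $F>0$, the stepsize (6) and the variances (3) with $B=\overline V^0$ give, with probability at least $1-p$,*

$$V^{T+1}\le2\max\Big\{\Big(1-\frac{\bar\gamma\mu}4\Big)^{T+1},\ \frac{A(F)}{n+A(F)}\Big\}\,\overline V^0 .$$

Thus the bound decreases geometrically until it reaches a floor. The floor lies below $\overline V^0$ when $n>A(F)$. We have not optimized the numerical constants.

### 4.2 Necessity of the Floor

Take $d=1$, $x^0=0$ and $f_i(x)=\frac12(x-z_i)^2$ with data $z\in[-1,1]^n$. Let $\mathcal C$ be the identity, which satisfies Definition 4 for every $\alpha$. Here $L=\mu=G=1$ and $F=\frac12$, so $A(F)$ does not depend on $n$.

**Theorem 3.** *Let $(1+e^\varepsilon)p+\delta<1$. Suppose that an $(\varepsilon,\delta)$-DP algorithm outputs $\hat x$ such that, for every $z$, $f(\hat x)-f_*\le\eta$ with probability at least $1-p$.*

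*(a) Then $\eta\ge1/(2n^2)$.*

*(b) If it is Algorithm 1, with stepsizes and variances independent of $z$, then $\eta\ge c/n$ for some $c=c(\varepsilon,\delta,p)>0$.*

By (b), the floor in Corollary 1 has the optimal order in $n$.

In this example $\overline V^0\le\frac32$ under either reading, since $\gamma_0\le\alpha/2$. Hence (a) forces any stepsizes for which privacy and (2) both hold to satisfy

$$\sum_{k=0}^T\gamma_k\le4\log(6n^2).$$

So the stepsizes must shrink as the horizon grows, as they do in (6). They cannot settle at $\gamma_{EF}$ after a warm-up of bounded length, and Corollary 1 of [DN], which promises arbitrary accuracy, is false. Nor can Theorem 1 hold for *every* sequence satisfying (1), since $\gamma_k\equiv\gamma_{EF}$ satisfies (1) for large $T$.

## A DP Statement

Appendices A and B use the parameters of Theorem 2. A node with $G_i=L_i=0$ always sends zero and is omitted from the privacy argument. All other variances are positive.

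Let $D,D'$ differ at node $i$. A transcript determines the iterates. Let $r_i^t$ and $\hat r_i^t$ be the residuals that line 1 computes from $D_i$ and $D_i'$ **along these same iterates**, and put

$$u_t=\frac{\mathcal C(r_i^t)-\mathcal C(\hat r_i^t)}{\sigma_{i,t}},\qquad Q=\sum_{t=0}^T\|u_t\|^2 .$$

**Lemma 1** (Privacy). *If $\mathbb P_D(Q>128/K)\le\delta/2$ for all adjacent $D,D'$, then Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* The density of the transcript is a product of conditional Gaussian densities, and only the factors of node $i$ differ between $D$ and $D'$. In a run on $D$, the logarithm of the ratio of the two densities is therefore

$$\Lambda=\frac12\sum_t\big(\|Z_i^t+u_t\|^2-\|Z_i^t\|^2\big)=\sum_t\langle u_t,Z_i^t\rangle+\frac Q2 .$$

Let $\lambda=2\log(2/\delta)/\varepsilon$, so that $128/K=\varepsilon/(1+\lambda)$. Each $u_t$ is determined before round $t$. Integrating the rounds from last to first shows that

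$$M=\exp\Big(\lambda\sum_t\langle u_t,Z_i^t\rangle-\frac{\lambda^2}2Q\Big)=\exp\Big(\lambda\Lambda-\frac{\lambda(1+\lambda)}2Q\Big)$$

has mean $1$. If $\Lambda>\varepsilon$ and $Q\le128/K$, then $M>e^{\lambda\varepsilon/2}=2/\delta$. By Markov's inequality this has probability at most $\delta/2$. Hence $\mathbb P_D(\Lambda>\varepsilon)\le\delta$, and every measurable set $\mathcal S$ of transcripts satisfies

$$\mathbb P_D(\mathcal S)\le\mathbb P_D(\mathcal S\cap\{\Lambda\le\varepsilon\})+\delta\le e^\varepsilon\,\mathbb P_{D'}(\mathcal S)+\delta.\qquad\square$$

## B Descent Lemma

Write $q=1-\alpha/2$ and $h_t=\|x^{t+1}-x^t\|^2$.

**Lemma 2** (Compressor). *Run line 1 on any dataset along any sequence of points. Both $a_t=\|e_i^t\|^2$ and $a_t=\|r_i^t\|^2$ satisfy*

$$a_{t+1}\le q\,a_t+\frac{2L_i^2}{\alpha}h_t .$$

*Proof.* We have $e_i^t=r_i^t-\mathcal C(r_i^t)$ and $r_i^{t+1}=e_i^t+\nabla f_i(x^{t+1})-\nabla f_i(x^t)$. Since $1-\alpha\le q^2$ and $\|a+b\|^2\le\|a\|^2/q+\|b\|^2/(1-q)$,

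$$\|e_i^t\|^2\le q^2\|r_i^t\|^2,\qquad\|r_i^{t+1}\|^2\le\frac1q\|e_i^t\|^2+\frac{2L_i^2}{\alpha}h_t .$$

Chaining these inequalities in the two possible orders gives the two claims. $\square$

**Lemma 3** (Descent). *Let $N^t=\frac1n\sum_i\sum_{s\le t}\sigma_{i,s}Z_i^s$ be the accumulated noise. Then*

$$V^{t+1}+\frac{h_t}{8\gamma}\le\beta V^t+\frac{3\gamma}2\|N^t\|^2 .$$

*Proof.* Since $g^t-\nabla f(x^t)=N^t-\frac1n\sum_ie_i^t$, we have $\|g^t-\nabla f(x^t)\|^2\le\frac32S^t+3\|N^t\|^2$. Smoothness, followed by the PL condition and $\gamma L\le\frac14$, gives

$$\begin{aligned}
f(x^{t+1})-f_*&\le f(x^t)-f_*-\frac\gamma2\|\nabla f(x^t)\|^2+\frac\gamma2\|g^t-\nabla f(x^t)\|^2-\frac{1-\gamma L}{2\gamma}h_t\\
&\le(1-\gamma\mu)(f(x^t)-f_*)+\frac{3\gamma}4S^t+\frac{3\gamma}2\|N^t\|^2-\frac{3h_t}{8\gamma}.
\end{aligned}$$

Lemma 2 and $\gamma\le\alpha/(4L)$ give

$$\frac{2\gamma}\alpha S^{t+1}\le\frac{2\gamma}\alpha qS^t+\frac{h_t}{4\gamma}.$$

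Add the two bounds. The coefficient of $\frac{2\gamma}\alpha S^t$ becomes $q+\frac{3\alpha}8=1-\frac\alpha8$, which is at most $\beta$ because $\gamma\le\alpha/(2\mu)$. Also $1-\gamma\mu\le\beta$. $\square$

## C Main Theorem

*Proof of Theorem 2.*

**Noise.** The process $N^t$ is a Gaussian random walk. By (3), each coordinate has variance at most

$$v=\frac1{n^2}\sum_i\sum_{t=0}^\infty\sigma_{i,t}^2=\frac{4K}{n\alpha^2}\Big(G^2+\frac{32BL^2}\mu\Big)=\frac{\mu B\,A(B)}{24mn}.$$

Thus $\exp(\|N^t\|^2/(4v))$ is a submartingale with mean at most $2^{d/2}$. By Doob's maximal inequality, the event

$$\mathcal E=\Big\{\max_{t\le T}\|N^t\|^2\le4mv\Big\}$$

fails with probability at most $2^{d/2}e^{-m}\le p\delta/2\le\min\{p,\delta/2\}$.

**Convergence.** On $\mathcal E$, the noise term in Lemma 3 is at most $6\gamma mv=(1-\beta)B\,A(B)/n$. Divide the inequality of that lemma by $\beta^{t+1}$ and sum over $t$:

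$$\frac{V^{T+1}}{\beta^{T+1}}+\frac1{8\gamma}\sum_{t=0}^T\frac{h_t}{\beta^{t+1}}\le V^0+\frac{B\,A(B)}n\big(\beta^{-(T+1)}-1\big)\le2B .$$

The last step uses (4). This proves (5).

**Privacy.** By Lemma 2,

$$\|r_i^t\|^2\le G_i^2q^t+\frac{2L_i^2}\alpha\sum_{s<t}q^{t-1-s}h_s .$$

Compare each of these two terms with the corresponding term of (3). Since $q\le\theta^2$ and $\theta\le\beta$, both $q/\theta$ and $q/\beta$ are at most $1-\alpha/4$. On $\mathcal E$, (5) gives $\sum_sh_s/\beta^{s+1}\le16\gamma B$, and so

$$K\sum_{t=0}^T\frac{\|r_i^t\|^2}{\sigma_{i,t}^2}\le\alpha\sum_{t\ge0}\Big(\frac q\theta\Big)^t+\frac\alpha{16\gamma B}\sum_{s=0}^T\frac{h_s}{\beta^{s+1}}\sum_{j\ge0}\Big(\frac q\beta\Big)^j\le4+4 .$$

Lemma 2 holds along any sequence of points, so the same bound applies to $\hat r_i^t$. Finally, $\|\mathcal C(r)-\mathcal C(\hat r)\|^2\le8\|r\|^2+8\|\hat r\|^2$. Hence $Q\le128/K$ on $\mathcal E$, and Lemma 1 applies. $\square$

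*Proof of Theorem 1.* Every constant stepsize $0<\gamma\le\bar\gamma$ satisfies (1), because

$$\frac{1+L\gamma+C_3\gamma^2}{1-\gamma\mu/2}\le\frac{9/4}{3/4}=3 .$$

If $F>0$, take $\gamma$ from (6) and $B=\overline V^0\ge F$. Then $\beta^{-(T+1)}\le1+n/A(F)\le1+n/A(B)$, so Theorem 2 gives privacy and (2).

It remains to treat the degenerate case $F=0$, in which $x^0$ minimizes $f$ on every dataset. Here $\overline V^0=b\gamma$ with $b\ge0$ independent of $\gamma$.

If $b>0$, take $B=\sqrt\gamma$ and let $\gamma\to0$ with everything else fixed. Then $\beta^{-(T+1)}-1=O(\gamma)$ and $A(B)=O(\gamma^{-1/2})$, so Theorem 2 applies for small $\gamma$. By (5), $\sum_th_t\le16\gamma^{3/2}$. Smoothness gives $f(x^{T+1})-f_*\le\frac L2(T+1)\sum_th_t$, and Lemma 2 gives $S^{T+1}\le S^0+\frac{2L^2}\alpha\sum_th_t$. Therefore, uniformly over datasets and for small $\gamma$,

$$V^{T+1}\le b\gamma+O(\gamma^{3/2})\le2\beta^{T+1}b\gamma .$$

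If $b=0$, use $\gamma=\bar\gamma$ and no noise. The first messages are the vectors $\nabla f_i(x^0)$, which sum to zero. The iterate never moves, all later messages vanish, and $V^{T+1}=0$. Adjacent datasets agree on $n-1$ of the first messages and on their sum, so their transcripts coincide. $\square$

## D Lower Bound

*Proof of Theorem 3.* Writing $\bar z=\frac1n\sum_iz_i$, we have $f(x)-f_*=\frac12(x-\bar z)^2$.

(a) Choose adjacent $z,z'$ with $\bar z-\bar z'=2/n$. If $\eta<1/(2n^2)$, the closed intervals of radius $\sqrt{2\eta}$ about $\bar z$ and $\bar z'$ are disjoint. Applying Definition 3 to the first interval gives $1-p\le e^\varepsilon p+\delta$, a contradiction.

(b) The first messages are $y_i^0=-z_i+\sigma_{i,0}Z_i^0$. Comparing $z_i=-1$ with $z_i=1$ on the event $\{y_i^0>0\}$ gives

$$\Phi(1/\sigma_{i,0})\le e^\varepsilon\,\Phi(-1/\sigma_{i,0})+\delta,$$

where $\Phi$ is the standard normal distribution function. This fails for small $\sigma_{i,0}$, so $\sigma_{i,0}\ge\sigma_*$ for some $\sigma_*=\sigma_*(\varepsilon,\delta)>0$.

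For $t\ge1$ we have $r_i^t=x^t-x^{t-1}$. Hence the output depends on $z$ only through the first messages. Put $a=\min\{1,(1-2p)\sigma_*\}/\sqrt n$ and compare $z=(a,\dots,a)$ with $-z$. The total variation distance between the two laws of the first messages, and hence of the output, is at most

$$2\Phi(a\sqrt n/\sigma_*)-1\le\sqrt{2/\pi}\;a\sqrt n/\sigma_*<1-2p .$$

If $\eta<a^2/2$, the sign of $\hat x$ identifies each of the two datasets with probability at least $1-p$. That requires distance at least $1-2p$. Thus $\eta\ge a^2/2$, which has the form $c/n$. $\square$
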